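# Parallel Gaussian Channels With a State-Cognitive Helper at High SNR: A Strong-Gain Corner Point and the Many-Link Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A helper that knows the independent additive states of parallel Gaussian links assists all of them with one signal. For two links, Dikshtein, Duan, Liang and Shamai found a boundary segment of the capacity region on which one link has its state-free rate, but did not locate its end. We determine this corner point when the other link has high SNR relative to the states, and its helper gain and the helper power exceed explicit thresholds. In this regime, their scheme with Gaussian variables needs asymptotically more than 33 times the optimal helper power to approach the state-free rate pair along the segment. We then take $k$ copies of each link. When every link has high SNR relative to its state, we determine the capacity region near the no-helper rates to within $o(1/k)$. The helper's total gain converges to an explicit constant that grows logarithmically with its power. The many-link form of their outer bound allows a gain linear in $k$, and that of their inner bound gives a limit that does not depend on the helper's power.

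## I. Introduction

Several transmitters communicate over parallel Gaussian links, each corrupted by its own additive state. A helper knows all the states noncausally, but none of the messages. Every receiver hears the helper, so a signal that assists one link disturbs the others. We ask how much help is possible when that disturbance must vanish. This happens when one link insists on its state-free capacity, and also when the links are so numerous that a small loss on each outweighs any gain.

A transmitter that knows its state can remove it completely [3]. A separate helper for one link was studied in [4], [5]. Duan, Liang, Khisti and Shamai [6] treated parallel links with infinite state power. They found boundary segments for two links, and showed that time sharing often attains the sum capacity. Dikshtein, Duan, Liang and Shamai [1] (see also [2]) treated two links with independent states of finite power. They gave an outer bound and a Marton-type inner bound, which meet on segments parallel to the axes. To our knowledge these are the best published bounds at finite state power.

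We prove two capacity results that measure how far these bounds can be improved. Theorem 1 locates the end of the segment on which link 2 is fully cleaned, assuming high SNR and a strong helper gain on link 1 and enough helper power. Theorem 2 bounds the helper's gain for many links at all SNRs, and is exact at high SNR. In both results, the optimal helper sends a codeword that every receiver decodes and that helps to describe the states. The scheme of [1] has no such layer, and Propositions 3 and 4 quantify the resulting loss.

Our schemes combine a common codeword, as in [9], with the compress-and-forward coding of Ahlswede and Han [10]. Our converses start from the argument of Polyanskiy and Wu [7] that a link operating at capacity tolerates only decodable interference. Yang, Liang, Shamai and Poor [8] used that argument for a corner point of the single-receiver dirty MAC. We also use a variant of Costa's entropy power inequality [12], Sato's freedom to correlate the receiver noises [14], and conditioning on a Gaussian observation, as in stochastic localization [15].

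## II. Notations and Problem Formulation

Logarithms are natural, and $C(x)=\frac12\log(1+x)$. The channel has $J$ links,

$$Y_i=\eta_iX_0+X_i+S_i+Z_i,\qquad i=1,\dots,J. \tag{1}$$

The states $S_i\sim\mathcal N(0,Q_i)$ and noises $Z_i\sim\mathcal N(0,1)$ are mutually independent and i.i.d. in time. We write $S$ for the collection of all states. The messages are independent and uniform. Transmitter $i$ maps its message to $X_i^n$, the helper maps $S^n$ to $X_0^n$, and receiver $i$ decodes from $Y_i^n$. The inputs satisfy $\mathbb E|X_i^n|^2\le nP_i$ for $0\le i\le J$. All powers are positive and all gains are nonzero. The capacity region $\mathcal C$ is the closure of the set of rates achievable with vanishing average error probability.

For $q>0$ and $r\ge0$, define

$$\Phi_P(q,r)=C(P)-C\!\left(\frac{Pq\,e^{-2r}}{1+P+q}\right). \tag{2}$$

Equivalently, $\Phi_P(q,r)=C(P/(1+d))$, where $d\in(0,q]$ solves

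$$\frac{d}{1+P+d}=\frac{q\,e^{-2r}}{1+P+q}. \tag{3}$$

This is the Gaussian compress-and-forward rate. It is achievable on a link with state variance $q$ whose receiver is given a description of the state at rate $r$ [10], [11, Sec. 16.7].

Our high-SNR condition is the following. We call a pair $(P,Q)$ *strong* if

$$P\ge16(1+Q)\max\{2,Q\}. \tag{4}$$

## III. Main Results

### A. Outer and Inner Bounds

Let $J=2$. Rescale $X_0$ so that $\eta_2=1$, and write $\eta=\eta_1$. Assume $P_0>Q_2$, so that the helper can cancel $S_2$. The corner point is given by

$$R_1^*=\max\{R_1:(R_1,C(P_2))\in\mathcal C\}.$$

Put $U=X_0+S_2$ and $\tilde S=S_1-\eta S_2$. Then

$$Y_1=\eta U+X_1+\tilde S+Z_1,\qquad Y_2=U+X_2+Z_2 .$$

Let $\tilde Q=Q_1+\eta^2Q_2$ and $\nu=1+P_2$. For $\beta\in\mathbb R^2$ with $p=P_0-\beta_1^2Q_1-\beta_2^2Q_2>0$, define

$$\sigma^2=p+\beta_1^2Q_1+(1+\beta_2)^2Q_2,\qquad \theta=\frac{\beta_1Q_1-\eta(1+\beta_2)Q_2}{\sigma^2},\qquad q=\tilde Q-\theta^2\sigma^2,$$

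$$r_1=C\!\left(\frac{(\eta+\theta)^2\sigma^2}{1+P_1+q}\right)-\frac12\log\frac{\sigma^2}{p},\qquad r_2=C\!\left(\frac{\sigma^2}{\nu}\right)-\frac12\log\frac{\sigma^2}{p}.$$

These quantities describe the input $X_0=X'+\beta_1S_1+\beta_2S_2$, with $X'\sim\mathcal N(0,p)$ independent of $S$. For Gaussian $X_1,X_2$ we have $\sigma^2=\operatorname{var}U$, $q=\operatorname{var}(\tilde S|U)$ and $r_i=I(U;Y_i)-I(U;S)$. Note that $\sigma\ge\sqrt{P_0}-\sqrt{Q_2}$. The set $\{\beta:r_2\ge0\}$ is therefore compact, and it contains $(0,-1)$.

**Proposition 1.** *If $(P_1,\tilde Q)$ is strong, then*

$$R_1^*\le\Gamma:=\max_{\beta:\,r_2\ge0}\Phi_{P_1}(q,r_2). \tag{5}$$

*Proof.* See Appendix B. ∎

**Proposition 2.** *For every $\beta$ with $r_1>0$ and $r_2\ge0$,*

$$R_1^*\ge\Phi_{P_1}(q,\min\{r_1,r_2\}).$$

*Proof.* We may assume $r_2>0$, by decreasing $P_2$ slightly and taking a limit. Use the Gaussian variables above. The residual $\Delta=\tilde S-\theta U$ is independent of $U$. Let $\hat\Delta$ be $\Delta$ plus independent Gaussian noise, with $\operatorname{var}(\Delta|\hat\Delta)=d<q$.

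Generate $e^{nR_U}$ sequences $u^n$, and for each of them $e^{nR_\Delta}$ sequences $\hat\delta^n$. The helper finds a pair jointly typical with $s^n$ and sends $u^n-s_2^n$. Both receivers decode $u^n$, treating their own codewords as noise. Receiver 2 then has a clean channel. Receiver 1 decodes $\hat\delta^n$ and then its message, at any rate below $I(X_1;Y_1|U,\hat\Delta)=C(P_1/(1+d))$.

By the covering and packing lemmas for superposition codes [11], it suffices that

$$I(U;S)<R_U<\min_i I(U;Y_i),\qquad R_\Delta<I(\hat\Delta;Y_1|U),\qquad R_U+R_\Delta>I(U,\hat\Delta;S).$$

Such rates exist whenever

$$\min\{r_1,r_2\}>I(\hat\Delta;S|U)-I(\hat\Delta;Y_1|U)=\frac12\log\frac{q(1+P_1+d)}{d(1+P_1+q)} .$$

Now let $d$ decrease to the solution of (3). ∎

### B. Capacity Region Characterization

**Theorem 1.** *Suppose that $P_0>Q_2$, that $(P_1,\tilde Q)$ is strong, and that*

$$|\eta|>\sqrt{\frac{1+P_1+\tilde Q}{1+P_2}}+\frac{\sqrt{\tilde Q}}{\sqrt{P_0}-\sqrt{Q_2}} . \tag{6}$$

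*Then $R_1^*=\Gamma$. In particular,*

$$\Phi_{P_1}\!\Big(\tilde Q,\,C\big(\tfrac{P_0-Q_2}{\nu}\big)\Big)\le R_1^*\le\Phi_{P_1}\!\Big(\tilde Q,\,C\big(\tfrac{(\sqrt{P_0}+\sqrt{Q_2})^2}{\nu}\big)\Big). \tag{7}$$

*Proof.* Since $|\theta|\le\sqrt{\tilde Q}/\sigma$ and $q\le\tilde Q$, condition (6) gives $r_1>r_2$ for every $\beta$. Hence Propositions 1 and 2 meet.

The left side of (7) is the value at $\beta=(0,-1)$. For the right side, $q\sigma^2=\tilde Q\operatorname{var}(U|\tilde S)\ge\tilde Qp$, so $qe^{-2r_2}\ge\tilde Q/(1+\sigma^2/\nu)$. Now use $q\le\tilde Q$ and $\sigma\le\sqrt{P_0}+\sqrt{Q_2}$. ∎

Next we compare this with the inner bound [1, Prop. 2]. We allow all jointly Gaussian variables within the power constraints, which covers the region [1, Prop. 3].

**Proposition 3.** *Under the assumptions of Theorem 1, every pair $(R_1,C(P_2))$ given by [1, Prop. 2] with jointly Gaussian variables satisfies*

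$$R_1\le\max_{y\in\{\tilde Q,\ \eta^2P_0\}}\Phi_{P_1}\!\Big(y,\,C\big(\tfrac{y}{\eta^2\nu}\big)\Big). \tag{8}$$

*Proof.* See Appendix B. ∎

As $P_0\to\infty$, (7) gives

$$C(P_1)-R_1^*\sim\frac{\tilde Q}{1+P_1+\tilde Q}\cdot\frac{P_1\nu}{2P_0},$$

whereas (8) falls short of $C(P_1)$ by $(1+o(1))P_1\nu/(2P_0)$. For the same small loss, the Gaussian scheme of [1] therefore needs asymptotically at least $(1+P_1+\tilde Q)/\tilde Q$ times the optimal helper power. This factor exceeds 33 and is unbounded over the range of Theorem 1.

### C. Many Links

Now let $J$ and the gains be arbitrary. Take $k$ copies of each link in (1), indexed by $(i,j)$. All copies have independent messages, states and noises, and they share one helper of power $P_0$. Let $\mathcal C_k\subset\mathbb R^J$ be the set of rate vectors in the capacity region when every copy of link $i$ has rate $R_i$. By symmetry and time sharing, the sum capacity is $\Sigma_k=k\max_{R\in\mathcal C_k}\sum_iR_i$.

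Put $N_i=1+Q_i$ and $M_i=N_i+P_i$, and define

$$C_i=C\!\Big(\frac{P_i}{N_i}\Big),\qquad \kappa_i=\frac{P_i}{2N_iM_i},\qquad s_i=\frac{P_iQ_i}{(1+P_i)N_i},\qquad R_0=\min_iC\!\Big(\frac{\eta_i^2P_0}{M_i}\Big).$$

Thus $C_i$ is the capacity of link $i$ without a helper. Let $\mathcal G$ be the set of finite subsequential limits of $\big(k(R_i^{(k)}-C_i)\big)_i$, where $R^{(k)}\in\mathcal C_k$.

For $a\in[0,1]^J$, let $\mathcal G(a)$ be the set of $g\in\mathbb R^J$ such that

$$g_i\le\kappa_i\big(2\eta_i\sqrt{Q_i}\,b_i-\eta_i^2|b|^2\big)+a_i\omega_i\quad\text{for all } i, \tag{9}$$

for some $b\in\mathbb R^J$ and some $\omega_i\ge0$ with $\sum_i\omega_i\le R_0$.

**Theorem 2.** *Let $\bar s_i=s_i$ if $(P_i,Q_i)$ is strong, and $\bar s_i=Q_i/N_i$ otherwise. Then $\mathcal G(s)\subseteq\mathcal G\subseteq\mathcal G(\bar s)$, and $\Sigma_k-k\sum_iC_i$ is bounded. If all the pairs $(P_i,Q_i)$ are strong, then $\mathcal G=\mathcal G(s)$ and*

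$$\lim_{k\to\infty}\Big(\Sigma_k-k\sum_iC_i\Big)=\frac{\sum_i\kappa_i^2\eta_i^2Q_i}{\sum_i\kappa_i\eta_i^2}+R_0\max_is_i . \tag{10}$$

*Proof.* The converse is in Appendix C. For achievability, the helper sends

$$X_0=W-\frac1k\sum_{i,j}\frac{b_i}{\sqrt{Q_i}}S_{ij},$$

where $W$ is a Gaussian codeword of power $P_0-|b|^2/k$. The linear term leaves link $(i,j)$ with an i.i.d. Gaussian effective state of variance

$$q_i=Q_i-\frac1k\big(2\eta_i\sqrt{Q_i}\,b_i-\eta_i^2|b|^2\big).$$

Every receiver can decode and subtract $W$ at rate $R_0-o(1)$, treating everything else as noise. Code over many blocks, and let $W$ carry a description of each link's effective state in the previous block, at rate $(1-o(1))\omega_i/k$. Link $(i,j)$ then achieves $\Phi_{P_i}(q_i,(1-o(1))\omega_i/k)$. At $(Q_i,0)$, the function $\Phi_{P_i}$ has value $C_i$ and gradient $(-\kappa_i,s_i)$. This gives (9) with $a=s$, along the whole sequence in $k$. ∎

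This scheme uses the states only causally. For strong links, noncausal knowledge therefore adds nothing in the limit.

For many links, the inner bound [1, Prop. 2] takes the following form. Choose a distribution $p(\{u_l\},x_0|s)\prod_lp(x_l)$. Require $R_l\le I(X_l;Y_l|U_l)$ for every link $l$ and, for every set $\mathcal A$ of links,

$$\sum_{l\in\mathcal A}R_l\le\sum_{l\in\mathcal A}\Big[I(U_l,X_l;Y_l)-I\big(U_l;S,\{U_{l'}\}_{l'\in\mathcal A,\,l'<l}\big)\Big]. \tag{11}$$

**Proposition 4.** *For all channel parameters, if $\mathcal C_k$ is replaced by this inner bound, with arbitrary auxiliaries and time sharing, the limit set is exactly $\mathcal G(0)$.*

*Proof.* See Appendix C. ∎

So this inner bound misses the whole second term of (10), which is unbounded in $P_0$. The outer bound [1, Prop. 1], written with one correlation coefficient per state, errs in the other direction. With all coefficients zero, it allows the rates

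$$\min\Big\{C(P_i),\ C\big(\tfrac{P_i}{N_i+\eta_i^2P_0}\big)+C(\eta_i^2P_0)\Big\}>C_i,$$

and hence a total gain linear in $k$.

### D. Numerical Results

Take $\eta_1=\eta_2=1$, $Q_1=Q_2=1$, $P_1=99$, $P_2=199$ and $P_0=1000$. All the assumptions above hold. The values below are in bits per channel use.

| Quantity | Inner bound of [1] | Capacity | Outer bound of [1] |
|---|---|---|---|
| Corner rate $R_1^*$ | at most 2.55 (Gaussian variables) | between 3.11 and 3.13, by (7) | 3.32 |
| Total gain, $k\to\infty$ | 0.36 | 1.00 | $0.99k$ |

## IV. Conclusion

Under explicit SNR and gain conditions, we have located a corner point of the two-link capacity region. Under the SNR condition alone, we have found the limiting gain that one helper provides to many links. Both are attained by linear cancellation together with a commonly decoded codeword. We have not optimized the constants in (4). When (6) fails, as it does for two identical links, Propositions 1 and 2 still apply, but we have not shown that they meet.

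## Appendix A: Two Lemmas

We drop the superscript $n$. Let $D_t(A)=D(P_A\|\mathcal N(0,tI))$, and let $D_t(A|G)$ be its conditional version, averaged over $G$. Then

$$D_t(A|G)=\frac n2\log(2\pi et)-h(A|G)+\frac{\mathbb E|A|^2-nt}{2t}. \tag{12}$$

We use three published facts. Here $W_2$ is the quadratic Wasserstein distance.

**(F1)** [16] Let $m_U(t)=\frac1n\mathbb E|U-\mathbb E[U|\sqrt tU+Z]|^2$, with $Z$ independent and standard Gaussian. Then $m_U$ is nonincreasing, and $I(U;\sqrt tU+Z)=\frac n2\int_0^tm_U$. If $\mathbb E|U|^2\le n\sigma^2$, then $m_U(t)\le\sigma^2/(1+t\sigma^2)$.

**(F2)** [17] $W_2^2(P_A,\mathcal N(0,tI))\le2tD_t(A)$. In particular, $2tD_t(A|G)\ge\mathbb E|\mathbb E[A|G]|^2$.

**(F3)** [7, Props. 1 and 2] Suppose that each of $A,A'$ is the sum of a random vector and an independent $\mathcal N(0,tI)$ vector, and that $\mathbb E|A|^2,\mathbb E|A'|^2\le nv$. Then $|h(A)-h(A')|\le7t^{-1}\sqrt{nv}\,W_2(P_A,P_{A'})$.

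The first lemma restates the argument of [7].

**Lemma 1.** *Fix $P,N>0$. Consider a sequence of independent triples $(U,X,Z)$ in $\mathbb R^n$, where $n$ may vary, with $Z\sim\mathcal N(0,NI)$, $\mathbb E|X|^2\le nP$ and $\mathbb E|U|^2\le n(\sigma^2+o(1))$. Suppose that $\frac1nI(X;X+U+Z)\to C(P/N)$. Then $m_U(t)\to0$ for $t>1/(N+P)$, and for every $t$,*

$$\limsup\frac12\int_0^tm_U\le C\!\Big(\frac{\sigma^2}{N+P}\Big).$$

*Proof.* Let $M=N+P$. By (12),

$$I(X;X+U+Z)\le I(X;X+Z)\le nC(P/N)-D_M(X+Z),$$

so $\frac1nD_M(X+Z)\to0$. By (F2) and (F3), replacing $X+Z$ with an independent $\mathcal N(0,MI)$ vector changes $\frac1nh(U+X+Z)$ by $o(1)$. Then (F1) gives

$$\frac1nI(X;X+U+Z)=C(P/N)-\frac12\int_{1/M}^{1/N}m_U+o(1).$$

The integral tends to zero, and both claims follow from (F1). ∎

For Gaussian $X$, inequality (14) below is a tangent form of Costa's inequality [12]. Similar functionals with arbitrary $X$ arise for the Z-interference channel [13]. We prove a version that suffices for our converses.

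**Lemma 2.** *Let $0<Q<N<M$. Let $A,Z,X$ be independent with finite second moments, with $Z\sim\mathcal N(0,(N-Q)I)$ and $\mathbb EX=0$. Put $T=A+Z$ and $Y=T+X$. Then $D_N(T)\le\frac QND_Q(A)$. If $M\ge\max\{32N,\ 16QN/(N-Q)\}$, then also*

$$D_N(T)\le sD_Q(A)+(1-s)D_M(Y),\qquad s=\frac{1/N-1/M}{1/Q-1/M}. \tag{13}$$

*If in addition $\mathbb E|X|^2\le n(M-N)$, then*

$$h(Y)-h(T)\le\frac n2\log\frac MN+s\Big[h(Y)-h(A)-\frac n2\log\frac MQ\Big]. \tag{14}$$

For a strong pair $(P,Q)$, the condition on $M$ holds strictly at $(Q,1+Q,1+Q+P)$, and hence also nearby.

*Proof.* Assume $D_Q(A)<\infty$, and put $L=1/Q$, $\ell=1/N$ and $\lambda=1/M$. For $0\le t\le L$, let $B_t$ be $tA$ plus an independent standard Brownian bridge on $[0,L]$. This is the Föllmer process with endpoint $LA$. We use the following standard properties [18], [19].

- It has exchangeable increments, and given $B_t$ its past is a Brownian bridge.
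- Its drift $u_t(B_t)$ is a martingale, and $\mathbb E[B_{t'}-B_t|B_t]=(t'-t)u_t(B_t)$ for $t<t'\le L$.
- $F(t):=D_t(B_t)=\frac12\int_0^ta$, where $a(t)=\mathbb E|u_t(B_t)|^2$ is nondecreasing.

Thus $F$ is convex, with $F(0)=0$, $F(\ell)=D_N(T)$ and $F(L)=D_Q(A)$. This proves the first claim.

For (13), let $\zeta=\min\{\ell/2,L-\ell\}$. The hypothesis says that $\zeta\ge16\lambda$. Put $G=B_\zeta$, and realize the law of $T$ as $T=(B_{\zeta+\ell}-B_\zeta)/\ell$. Since $B_{\zeta+\ell}$ is sufficient for the divergence of the pair $(G,T)$,

$$I(T;G)=F(\ell+\zeta)-F(\ell)-F(\zeta).$$

Draw $W$ conditionally independent of $T$ given $G$, with $(G,W)$ distributed as $(B_\zeta,B_\ell)$. Take $X$ independent of all these variables. Write $u_G=u_\zeta(G)$, $u_T=u_\ell(\ell T)$ and $u_W=u_\ell(W)$. The listed properties give

$$\mathbb E[T|G]=u_G,\qquad \mathbb E[G|T]=\zeta u_T,\qquad \mathbb E[u_W|G,T]=u_G .$$

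Set

$$\delta=\mathbb E|u_W-u_G|^2=a(\ell)-a(\zeta),\qquad \delta'=\mathbb E|u_T-u_W|^2=\mathbb E|u_T-u_G|^2+\delta .$$

We compare $W$ with $G$ as an observation of $T$ in two ways. First, $\mathbb E[T|W]=\mathbb E[u_G|W]$, and $u_W$ estimates $u_G$ with mean squared error $\delta$. Hence

$$\mathbb E|\mathbb E[T|W]|^2\ge a(\zeta)-\delta=a(\ell)-2\delta . \tag{15}$$

Second, $H=G-(\zeta/\ell)W$ is independent of $W$ and has law $\mathcal N(0,wI)$, where $w=\zeta(1-\zeta/\ell)\ge8\lambda$. Moreover $\mathbb E[H|G,T]=w(G/\zeta-u_G)$. Therefore

$$\mathbb E\langle H,u_T-u_W\rangle=w\,\mathbb E\langle u_T-u_G,u_T\rangle=w\delta'/2 .$$

By Cauchy–Schwarz, $\mathbb E|\mathbb E[H|T,W]|^2\ge w^2\delta'/4$. So (F2) gives

$$I(T;G|W)=D_w(H|T,W)\ge w\delta'/8\ge\lambda\delta . \tag{16}$$

Now $I(Y;W)\le I(T;W)=I(T;G)-I(T;G|W)$. When we combine (F2), (15) and (16), the terms in $\delta$ cancel:

$$D_M(Y)=D_M(Y|W)-I(Y;W)\ge\frac\lambda2a(\ell)+F(\zeta)+F(\ell)-F(\ell+\zeta).$$

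Let $\gamma=(F(L)-F(\ell))/(L-\ell)$. Convexity gives

$$F(\zeta)\ge F(\ell)-(\ell-\zeta)\frac{a(\ell)}2,\qquad F(\ell+\zeta)-F(\ell)\le\zeta\gamma,\qquad \frac{a(\ell)}2\le\gamma .$$

Since $\ell-\zeta-\lambda\ge0$, we obtain $D_M(Y)\ge F(\ell)-(\ell-\lambda)\gamma$. This is (13), because $s/(1-s)=(\ell-\lambda)/(L-\ell)$. Finally, (14) follows from (12), (13) and the identity $1/N=s/Q+(1-s)/M$. ∎

## Appendix B: Two Links

### Proof of Proposition 1

Let $(R_1,C(P_2))\in\mathcal C$. By Fano's inequality, there are codes with $\frac1nI(X_1;Y_1)\ge R_1-o(1)$ and $\frac1nI(X_2;Y_2)\to C(P_2)$. We may center $X_1$. Write

$$X_0=X'+\beta_1S_1+\beta_2S_2,\qquad \mathbb E\langle X',S_i\rangle=0,\qquad \mathbb E|X'|^2=np .$$

Pass to a subsequence on which $(\beta,p)$ converges, and use these letters for the limits. Define $\sigma^2,q,r_2$ as before, although for now we only know that $p\le P_0-\beta_1^2Q_1-\beta_2^2Q_2$.

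Fix a small $c>0$. Split $Z_1=\eta Z_0+Z'$ into independent Gaussian parts with $Z_0\sim\mathcal N(0,cI)$, and put $G=U+Z_0$. Then $Y_1=\eta G+X_1+\tilde S+Z'$. Since $G$ is independent of $X_1$,

$$I(X_1;Y_1)\le h(X_1+\tilde S+Z'|G)-h(\tilde S+Z'|G). \tag{17}$$

Lemma 1, applied to link 2, gives

$$\frac1nI(S;G)\le\frac1nI(U;G)\le C(\sigma^2/\nu)+o(1). \tag{18}$$

Let $(S_1^*,S_2^*,G^*)$ be centered Gaussian scalars with the limiting normalized second moments of $(S_1,S_2,G)$. Put

$$q_c=\operatorname{var}(\tilde S^*|G^*),\qquad r_c=C(\sigma^2/\nu)-I(S^*;G^*)=C(\sigma^2/\nu)-\frac12\log\frac{\sigma^2+c}{p+c}.$$

The states are Gaussian. Bounding conditional entropies by linear estimation therefore gives

$$\frac1nI(S;G)\ge I(S^*;G^*)-o(1),\qquad \frac1nI(S_2;G|\tilde S)\ge I(S_2^*;G^*|\tilde S^*)-o(1).$$

The first bound and (18) show that $r_c\ge0$. Subtracting the second from (18) gives $\frac1nI(\tilde S;G)\le I(\tilde S^*;G^*)+r_c+o(1)$. Hence

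$$\frac1nh(\tilde S|G)\ge\frac12\log(2\pi e\,q_ce^{-2r_c})-o(1).$$

Linear estimation also gives

$$\frac1nh(X_1+\tilde S+Z'|G)\le\frac12\log\big(2\pi e(1+P_1+q_c)\big)+o(1).$$

If $\sigma>0$, then $r_c\ge0$ for all small $c$ forces $p>0$, and $(q_c,r_c)\to(q,r_2)$ as $c\to0$. If $\sigma=0$, then $(q_c,r_c)=(\tilde Q,0)$, and we take this as the definition of $(q,r_2)$.

Let $d$ solve (3) for $(P_1,q,r_2)$. Since $d\le\tilde Q$, the pair $(P_1,d)$ is strong. Apply (14) to (17), conditionally on $G$, with $Q=d$, $N=d+1-\eta^2c$ and $M=N+P_1$. This gives

$$R_1\le\frac12\log\frac MN+\frac s2\Big[\log\frac{1+P_1+q_c}{q_ce^{-2r_c}}-\log\frac Md\Big].$$

As $c\to0$, the bracket vanishes by (3). Thus $R_1\le\Phi_{P_1}(q,r_2)$.

It remains to increase $p$ until the power constraint is tight, with $\beta$ fixed. Both $q$ and $e^{2r_2}=p/\sigma^2+p/\nu$ are nondecreasing in $p$. The product $q\sigma^2$ equals $\tilde Qp$ plus a nonnegative constant. So

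$$qe^{-2r_2}=\frac{q\sigma^2}{p}\cdot\frac1{1+\sigma^2/\nu}$$

is nonincreasing, and $\Phi_{P_1}(q,r_2)$ is nondecreasing. Hence $R_1\le\Gamma$. ∎

### Proof of Proposition 3

Call the auxiliaries $V_1,V_2$, and define $p,\sigma,r_2$ as in the preceding proof. The requirement $I(X_2;Y_2|V_2)\ge C(P_2)$ forces $U$ to be a function of $V_2$. Hence

$$I(V_2,X_2;Y_2)-I(V_2;S)\le C(P_2)+r_2,$$

and in particular $r_2\ge0$.

Let $A=\eta U+\tilde S$, $x=\operatorname{var}A$ and $d=\operatorname{var}(A|V_1)$. Clearly $x\ge\eta^2p$. We claim that $x\ge\tilde Q$ as well, and we may assume $\eta^2p<\tilde Q$. By (4) and (6), $\eta^2\nu\ge5\tilde Q$, so $\eta^2(\nu-p)\ge4\tilde Q$. Also, $r_2\ge0$ implies $\sigma^2-p\le p^2/(\nu-p)$. Thus

$$x\ge\eta^2p+\tilde Q-2|\eta|\sqrt{\tilde Q(\sigma^2-p)}\ge\tilde Q .$$

We have $I(V_1;S,V_2)\ge I(V_1;A)=\frac12\log(x/d)$. The constraint $R_1\le I(X_1;Y_1|V_1)$ and the sum constraint in (11) therefore give

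$$R_1\le\min\Big\{C\Big(\frac{P_1}{1+d}\Big),\ \frac12\log\frac{d(1+P_1+x)}{(1+d)x}+r_2\Big\}\le\Phi_{P_1}(x,r_2).$$

For the last step, the first term decreases in $d$, the second increases, and they meet at the solution of (3) with $q=x$.

Put $y=\min\{x,\eta^2P_0\}$, which lies in $[\tilde Q,\eta^2P_0]$ by (6). Since $r_2\le C(p/\nu)\le C(y/(\eta^2\nu))$, we get $R_1\le\Phi_{P_1}(y,C(y/(\eta^2\nu)))$. This bound is an increasing function of $(1+P_1+y)(\eta^2\nu+y)/y$, which is convex in $y$. It is therefore largest at an endpoint. ∎

## Appendix C: Many Links

### Converse for Theorem 2

For each $k$, consider inputs of any block length $n=n(k)$ that satisfy the power constraints, with each $X_{ij}$ centered and independent of $(X_0,S)$. Write

$$I_i=\frac1{nk}\sum_jI(X_{ij};Y_{ij}),\qquad m=m_{X_0}.$$

By Fano's inequality, every $R^{(k)}\in\mathcal C_k$ satisfies $R_i^{(k)}\le I_i+k^{-2}$ for some such inputs. The quantities $I_i$ do not depend on the correlation between noises at different receivers, so we may choose that correlation freely.

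**Step 1: the helper's signal must be nearly decodable.** Fix $i$. Split $Z_{ij}=Z'+Z''$ into independent parts of variance $1/2$, and put $H=\eta_iX_0+Z'$. Independence of the states gives

$$\sum_jI(S_{ij};H)\le I(X_0;H)\le nC(2\eta_i^2P_0).$$

Apply (F2) conditionally on $H$. It couples $S_{ij}$ with a vector $S'\sim\mathcal N(0,Q_iI)$, independent of $H$, such that $\mathbb E|S_{ij}-S'|^2\le2Q_iI(S_{ij};H)$. Use (F3) to replace $S_{ij}$ by $S'$ in both $h(Y_{ij})$ and $h(Y_{ij}-X_{ij})$. Averaging over $j$ with Jensen's inequality gives

$$I_i=\frac1{nk}\sum_jI(X_{ij};X_{ij}+\eta_iX_0+\bar Z)+O(k^{-1/2}),$$

where $\bar Z\sim\mathcal N(0,N_iI)$ is independent of the inputs. In particular, $\limsup I_i\le C_i$.

Assume from now on that $I_i\to C_i$ for all $i$. For each $i$, apply Lemma 1 to the largest term in the sum. For a fixed $t_0>\max_i\eta_i^2/M_i$, we obtain

$$m(t_0)\to0,\qquad \frac12\int_0^{t_0}m\le R_0+o(1). \tag{19}$$

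**Step 2: choosing the side information.** The error $O(k^{-1/2})$ is too large for Theorem 2, so we now bound $I_i$ in a different way. Fix $\tau>\max_i\eta_i^2$ and $0<\epsilon<\frac12\min\{\tau,\min_i\kappa_i\eta_i^2\}$. Let $t$ be the first point of $t_0,t_0+\tau,t_0+2\tau,\dots$ at which

$$\tau\big(m(t)-m(t+\tau)\big)\le2\epsilon\big(m(t)+1/k\big).$$

Such a point exists because $m(t)\le1/t$. At each earlier step, $m$ contracts by a factor of at most $1-2\epsilon/\tau$. Hence

$$\int_{t_0}^{t+\tau}m\le\frac{\tau^2m(t_0)}{2\epsilon}\to0 . \tag{20}$$

Let $G$ be $\sqrt tX_0$ plus independent standard Gaussian noise. Put $\xi=X_0-\mathbb E[X_0|G]$ and $\mu=km(t)$. Let $V=\xi+Z_0$, with independent $Z_0\sim\mathcal N(0,I/\tau)$. The pair $(G,V)$ is equivalent to an observation of $X_0$ at SNR $t+\tau$. So (12) and (F1) give

$$D_{1/\tau}(V|G)=\frac n2\int_t^{t+\tau}\big(m(t)-m(x)\big)\,dx\le\frac{n\epsilon(\mu+1)}k . \tag{21}$$

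Define

$$\omega_i=\frac1n\sum_jI(S_{ij};G,V),\qquad b_i=-\frac1{n\sqrt{Q_i}}\sum_j\mathbb E\langle\xi,S_{ij}\rangle .$$

By independence of the states, (19) and (20),

$$\sum_i\omega_i\le\frac1nI(X_0;G,V)=\frac12\int_0^{t+\tau}m\le R_0+o(1).$$

The vectors $(nkQ_i)^{-1/2}\sum_jS_{ij}$ are orthonormal in $L^2$. Bessel's inequality therefore gives $|b|^2\le\mu$.

**Step 3: bounding each link.** Write $Z_{ij}=\eta_iZ_0+Z'$, where $Z'$ is independent with variance $1-\eta_i^2/\tau$. Put $A=\eta_iV+S_{ij}$, $T=A+Z'$ and $Q_i'=Q_i+\eta_i^2/\tau$. Then $Y_{ij}=\eta_i\mathbb E[X_0|G]+T+X_{ij}$. Giving $G$ to the receiver and using (12), we get

$$I(X_{ij};Y_{ij})\le nC_i-\kappa_i\big(\mathbb E|T|^2-nN_i\big)+D_{N_i}(T|G)-D_{M_i}(T+X_{ij}|G),$$

where

$$\mathbb E|T|^2-nN_i=n\eta_i^2m(t)+2\eta_i\mathbb E\langle\xi,S_{ij}\rangle .$$

Apply Lemma 2 conditionally on $G$, with parameters $(Q_i',N_i,M_i)$ and $\tau$ large. Use (13) for strong links and the first claim of the lemma for the others. The difference of the two divergences is then at most $s_i'D_{Q_i'}(A|G)$, where $s_i'\le1$ and $s_i'\to\bar s_i$ as $\tau\to\infty$.

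By data processing for the map $(V,S_{ij})\mapsto A$,

$$D_{Q_i'}(A|G)\le D_{1/\tau}(V|G)+I(S_{ij};G,V).$$

Sum over $j$ and use (21). The coefficient of $\mu$ is $\epsilon-\kappa_i\eta_i^2<0$, so we may replace $\mu$ by $|b|^2$. The result is

$$k(I_i-C_i)\le\kappa_i\big(2\eta_i\sqrt{Q_i}\,b_i-\eta_i^2|b|^2\big)+s_i'\omega_i+\epsilon(|b|^2+1). \tag{22}$$

**Step 4: taking limits.** Suppose that $k(R_i^{(k)}-C_i)\to g_i$ for all $i$ along a subsequence. Then $I_i\to C_i$ by Step 1, so (22) applies. Its left side is bounded below, so $\limsup|b|$ is bounded uniformly in $\epsilon$ and $\tau$. Take convergent subsequences of $(b,\omega)$, first as $k\to\infty$ and then as $\epsilon\to0$ and $\tau\to\infty$. This shows that $g\in\mathcal G(\bar s)$.

Finally, let $R^{(k)}$ maximize the sum rate. Then $\sum_iR_i^{(k)}\ge\sum_iC_i$, and Step 1 forces $I_i\to C_i$ for every $i$. By (22), each $k(R_i^{(k)}-C_i)$ is bounded above. Their sum is nonnegative, so they are all bounded, and their limit points lie in $\mathcal G$. Maximizing $\sum_ig_i$ in (9) gives (10). ∎

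### Proof of Proposition 4

Constant auxiliaries and the linear part of the scheme in Theorem 2 achieve $\mathcal G(0)$.

Conversely, represent time sharing, with arbitrarily small loss, by a block with independent coordinates. In (11), let $\mathcal A$ consist of the copies of link $i$, and put $H=\eta_iX_0+Z$ with $Z$ independent and standard Gaussian. We have

$$I(U_l,X_l;Y_l)=I(X_l;Y_l)+I(U_l;H+S_l).$$

Each bracket in (11) is therefore at most $I(X_l;Y_l)+I(U_l;H|S,\{U_{l'}\}_{l'\in\mathcal A,\,l'<l})$. By the chain rule,

$$R_i\le I_i+\frac1{nk}I(X_0;H)=I_i+\frac1{2k}\int_0^{\eta_i^2}m . \tag{23}$$

Suppose that $k(R_i-C_i)$ converges for every $i$. Then $I_i\to C_i$, and (19) gives $m(t_0)\to0$. We show that for independent coordinates this forces $\int_0^tm\to0$ for every $t$.

Let $\Delta$ be a uniformly chosen coordinate of $X_0-X_0'$, where $X_0'$ is an independent copy of $X_0$. Let $\varphi$ be the standard normal density. For a scalar input $X$ with independent copy $X'$ and output density $f$, the MMSE at SNR $t_0$ equals

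$$\frac12\int\frac{\mathbb E\big[(X-X')^2\varphi(y-\sqrt{t_0}X)\,\varphi(y-\sqrt{t_0}X')\big]}{f(y)}\,dy .$$

Since $f\le(2\pi)^{-1/2}$, we get $m(t_0)\ge2^{-3/2}\,\mathbb E[\Delta^2e^{-t_0\Delta^2/4}]$. Together with $\mathbb E\Delta^2\le2P_0$, this shows that $\alpha=\mathbb P(|\Delta|>\delta)\to0$ for every $\delta>0$.

Now $\frac12\int_0^tm$ is the mutual information between $\Delta$ and $\sqrt t\Delta+Z$, conditioned on $X_0'$ and the chosen coordinate. Removing this conditioning can only increase it. Splitting on the event $|\Delta|>\delta$ then gives

$$\frac12\int_0^tm\le I(\Delta;\sqrt t\Delta+Z)\le h_2(\alpha)+C(t\delta^2)+\alpha\,C(2tP_0/\alpha),$$

where $h_2$ is the binary entropy. Letting $k\to\infty$ and then $\delta\to0$ proves the claim.

Consequently, the last term of (23) is $o(1/k)$, and (19) holds with $0$ in place of $R_0$. Steps 2–4 then place the limit in $\mathcal G(0)$. ∎
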